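# Best-Case Sample Complexity in the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how cheap best-item identification can be on the most favourable Plackett-Luce instance, for a learner that must be correct with probability $1-\delta$ on all instances. With $n$ items, plays of size $k$ and top-$m$ ranking feedback, the natural answer is $\frac nk\ln\frac1\delta$, which Saha and Gopalan state as a lower bound for every instance. We show that this bound is false and find its replacement. For all $n,k,m$, the smallest possible coefficient of $\ln\frac1\delta$ is
$$\Theta\Big(\frac1{\ln(m+1)}+\frac{\ln n}{m\ln^2k}\Big).$$
For fixed $k$ and $m$ we determine its leading constant. For pairwise comparisons, as $n\to\infty$ and $\delta\to0$ at any relative rate, the best-case sample complexity is
$$(1+o(1))\Big(n+\frac{\ln n\,\ln(1/\delta)}{\frac{\pi^2}{12}+\ln2+\frac12\ln^22}\Big).$$
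For fixed $k$, every instance with geometrically decaying weights attains the optimal order. The instance $(1,\eta,\dots,\eta)$ has a nearly linear coefficient, however small $\eta$ is.

## 1 Introduction

A learner repeatedly plays a subset of $k$ out of $n$ items, sees the first $m$ places of a Plackett-Luce (PL) ranking of that subset, and must eventually name the item of largest weight. Saha and Gopalan [13] studied how the cost of this task depends on the weights. Their example of an easy instance is $(1,0.01,\dots,0.01)$. They also state that no instance can be solved in fewer than $\Omega(\frac nk\ln\frac1\delta)$ expected plays [13, Thms. 7 and 8].

We ask which instances are really the easiest, and what they cost. The answer comes from comparisons among losers. If each of $j$ items convincingly beats the next, the last is shown to be exponentially weaker than the first. A single defeat by that last item is then worth about $j$ defeats by the first. So the item of rank $j$ needs only about $\frac1j\ln\frac1\delta$ plays, and the total is a harmonic sum. Our contributions are as follows.

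**(1)** For fixed $k$, we give an algorithm that is correct on all instances and uses $O(n+\ln n\ln\frac1\delta)$ expected plays when the weights decay geometrically (Thm. 1). This refutes the $\frac nk\ln\frac1\delta$ lower bound.

**(2)** We prove lower bounds that hold on every instance (Thm. 3), and match them with a refined algorithm (Thm. 2). For fixed $k,m$, the best coefficient of $\ln\frac1\delta$ is $(1+o(1))\ln n/\kappa_{k,m}$, with an explicit constant $\kappa_{k,m}$ (Thm. 4).

**(3)** We determine the best coefficient up to absolute constants for all $n,k,m$ (Thm. 6). For large $n$, playing $k$ items at a time gains a factor of order $\ln^2k$.

We also show that weakening the losers can raise the coefficient from $\ln n$ to $n/\ln n$ (Prop. 5). Appendix A reviews earlier work, and the remaining appendices contain the full proofs.

## 2 Problem Setup

**Notation.** Throughout, $1\le m<k\le n$ and $0<\delta\le\frac14$. We write $L=\ln\frac1\delta$, $L_0=\ln\frac1{2.4\delta}$, $\theta(S)=\sum_{i\in S}\theta_i$ and $x^+=\max(x,0)$. Shannon entropy in nats is denoted by $H$.

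**Definition 1 (PL model with top-$m$ feedback).** An instance is a vector $\theta\in(0,\infty)^n$ with a unique largest entry. A play of a $k$-set $S$ has $m$ stages. At each stage, item $i$ is drawn from the set $S'\subseteq S$ of items not yet drawn with probability $\theta_i/\theta(S')$. The learner sees the resulting list, whose first item is the *winner*.

We denote the law of the list by $p_{\theta,S}$ and put $\mathrm{KL}_S(\theta,\lambda)=\mathrm{KL}(p_{\theta,S}\|p_{\lambda,S})$.

**Definition 2 (Best-case sample complexity).** An algorithm is *$\delta$-correct* if, on every instance, its number of plays $\tau$ is almost surely finite and it returns the best item with probability at least $1-\delta$. Let
$$N(\theta,\delta)=\inf_{\delta\text{-correct algorithms}}\ \max_{\text{relabellings }\theta'\text{ of }\theta}\mathbf E_{\theta'}[\tau],\qquad T(\theta)=\lim_{\delta\to0}\frac{N(\theta,\delta)}{L}.$$
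The best-case quantities are $N^*=\inf_\theta N(\theta,\delta)$ and $T^*=\inf_\theta T(\theta)$.

The limit exists by Lem. 8. The maximum over relabellings means that the algorithm is not told which item has which weight.

**The constant.** Below, $s$ ranges over the stage sizes $k-m+1,\dots,k$. Put
$$P=\sum_s(s-1),\qquad z_s(g)=\ln\sum_{t=0}^{s-1}e^{-tg},\qquad Z(g)=\sum_sz_s(g).$$
Thus $P$ is the number of pairwise comparisons implied by one list, and $Z$ is the log-partition function of the Mallows distribution [10] on top-$m$ lists. Define
$$h(y)=\min_{g\ge0}\{Z(g)+Pyg\},\qquad \kappa=\kappa_{k,m}=\int_0^1\frac{h(y)}y\,dy .$$
The function $Z$ is strictly convex and decreasing, with $-Z'(0)=P/2$. Hence the minimiser $g(y)$ is continuous and nonincreasing on $(0,\infty)$, vanishes for $y\ge\frac12$, and satisfies $-Z'(g(y))=P\min(y,\frac12)$. Lem. 9 shows that
$$\kappa_{2,1}=\tfrac{\pi^2}{12}+\ln2+\tfrac12\ln^22\approx1.756,\qquad \kappa_{k,m}\sim\tfrac m2\ln^2k\quad(k\to\infty).$$

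## 3 Algorithms for the best case

Our algorithms guess the order of the leading items and then verify the guess with fresh plays, as in Karnin [8]. They also use a slow procedure, *Fallback*, which stops on every instance and errs with probability at most $\delta/2$ (Lem. 7).

### 3.1 Prelude: geometrically decaying weights

Fix $\gamma\in(0,1)$. Call an instance *$\gamma$-decaying* if its sorted weights satisfy $\theta_{i+1}\le\gamma\theta_i$ for all $i$. The two "geo" benchmarks of [13] are examples.

**Main idea.** Let $\alpha=\gamma^{-1/2}$. The test $\mathrm{Race}(i,c,v)$ repeatedly plays a set containing $i$ and $c$. Its score starts at $0$, gains $1$ when $i$ wins, and loses $\alpha$ when $c$ wins. The test passes when the score reaches $\alpha v$ or more. We will show that, under any weights $\lambda$,
$$\Pr\nolimits_\lambda(\text{pass})\le\min\Big(1,\frac{\lambda_i}{\alpha\lambda_c}\Big)^{v}.\tag{1}$$
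Along a chain of races the weights cancel, while the factors $1/\alpha$ accumulate.

**Algorithm description.** *Ladder* makes attempts $t=1,2,\dots$. In attempt $t$, let $L_t=\ln(4t^2/\delta)$, $R=\min(\lceil L_t\rceil,\lfloor n/4\rfloor)$ and $v_j=L_t/(j\ln\alpha)$.

**Step 1: Guessing.** Guess the $R$ best items $b_1,\dots,b_R$ in order (App. C.1).

**Step 2: Verifying the ladder.** Run $\mathrm{Race}(b_j,b_{j+1},v_j)$ for each $j<R$.

**Step 3: Verifying the rest.** Run $\mathrm{Race}(b_R,c,v_R)$ for each $c\notin\{b_1,\dots,b_R\}$. If all races pass, return $b_1$.

An attempt is abandoned after $C_{k,\gamma}(n+L_t\ln n)$ plays, for a suitable constant $C_{k,\gamma}$. Every second play goes to an independent run of Fallback, and the first answer obtained is returned. If $n<4k$, only Fallback is run.

**Theorem 1 (Ladder: correctness and sample complexity).** *Ladder is $\delta$-correct and uses only winners. On every $\gamma$-decaying instance, $\mathbf E[\tau]=O_{k,\gamma}(n+L\ln n)$.*

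**Proof sketch.** Suppose the true best item lies $j$ races below $b_1$. By (1), these races all pass with probability at most $\alpha^{-jv_j}=e^{-L_t}$. On a decaying instance with a correct guess, each race takes $O(v+1)$ expected plays. See App. C.1. □

**Remark 1.** Taking $k=2$, $\gamma=0.8$ and $\delta=e^{-n}$ gives $O(n\ln n)$ plays, where [13, Thms. 7 and 8] assert $\Omega(n^2)$. Their term $\frac nk\ln\frac1\delta$ is justified by appeal to Chen, Li and Mao [1], whose bound is $\Omega(n/k)$ at constant confidence. We do not contradict that bound, or the gap-dependent term in [13].

### 3.2 An algorithm with the optimal constant

**Main idea.** *Window-Ladder* replaces the races by plays of the windows $\{b_j,\dots,b_{j+k-1}\}$. It plays the $j$th window about $L/(\kappa j)$ times, and accepts only if all lists agree with the guessed order. A preliminary knockout round ensures that most other items have to lose only once.

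**Theorem 2 (Window-Ladder: sample complexity).** *Fix $k,m$. As $n\to\infty$ and $\delta\to0$ at any relative rate,*
$$N^*\le(1+o(1))\Big(\frac n{k-1}+\frac{L\ln n}{\kappa}\Big).$$
*Also, $T^*\le(1+o(1))\ln n/\kappa$ as $n\to\infty$. Both bounds are achieved on $\theta_i=\gamma^{i-1}$ with $\gamma$ small enough in terms of the other parameters.*

**Proof sketch.** To rule out $b_a$, we route a flow from $b_1$ to $b_a$ through the windows. By the Gibbs variational inequality, the evidence against $b_a$ is at least the entropy of this flow. Window $j$ contributes $h(j/a)/j$, in units of $L/\kappa$, and these contributions form a Riemann sum for $\kappa$. See Apps. C.2 and C.3. □

## 4 Lower bounds on sample complexity

### 4.1 A lower bound for every instance

**Theorem 3 (Universal lower bound).** *For every instance $\theta$, every $\delta$-correct algorithm satisfies*

*(a) $\displaystyle\mathbf E_\theta[\tau]\ge(1-2\delta)\frac{n-1}{k-1}$;*

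*(b) $\displaystyle\mathbf E_\theta[\tau]\ge\frac{L_0}{1+\ln(m+1)}$;*

*(c) $\displaystyle\mathbf E_\theta[\tau]\ge\frac{\ln n-\ln\lceil k\ln^2n\rceil}{\kappa+4m/\ln n}\,L_0$, provided $n\ge3$.*

**Proof sketch.** For (c), we build one alternative for each rank $a$. We compress the log-weights above $a$, allowing a gap of about $g(j/a)$ at rank $j$, and then lift item $a$ to the top. We weight this alternative by $1/a$. The total weight is about $\ln n$, while one play has weighted divergence at most about $\kappa$, whatever $\theta$ is. See Apps. D.1 and D.2. □

**Theorem 4 (Exact best case).** *Fix $k,m$. Then $T^*=(1+o(1))\ln n/\kappa$ as $n\to\infty$. As $n\to\infty$ and $\delta\to0$,*
$$N^*=(1+o(1))\Big(\frac n{k-1}+\frac{L\ln n}\kappa\Big)$$
*if $k=2$, or if $L\ln n/n$ tends to $0$ or to $\infty$. In all cases the formula holds within a factor $2+o(1)$.*

### 4.2 Weaker losers can make the problem harder

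**Proposition 5.** *For $\theta=(1,\eta,\dots,\eta)$ and every $\eta\in(0,1)$, we have $T(\theta)\ge\frac{n-1}{k+P\ln n}$.*

**Remark 2.** With $\eta=\gamma^{n-1}$, every gap $\theta_1-\theta_i$ is at least as large as in the instance $(1,\gamma,\gamma^2,\dots)$. So, for fixed $k$ and $\gamma$, any upper bound on $T$ that is nonincreasing in the gaps overshoots on the latter instance by a factor $\Omega(n/\ln^2n)$.

Thm. 4 and Prop. 5 are proved in App. D.3.

## 5 Growing subset sizes and ranking lengths

**Theorem 6 (Best case for all parameters).** *With absolute implied constants, for all $1\le m<k\le n$,*
$$T^*=\Theta\Big(\frac1{\ln(m+1)}+\frac{\ln n}{m\ln^2k}\Big).$$

**Proof sketch.** The lower bound follows from Thm. 3. For the upper bound, we place a block of tied items between the best item and the ladder. The block rules out the first $O(k)$ competitors at cost $O(1/\ln(m+1))$. A flow through groups of growing size rules out the others. See App. E. □

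**Remark 3.** Under winner feedback, some instance has a bounded coefficient of $\ln\frac1\delta$ if and only if $\ln k=\Omega(\sqrt{\ln n})$.

## 6 Conclusion and Future Work

Almost every item must be played, but on favourable instances the price of confidence grows only logarithmically with the number of items. We have not determined the leading constant of $N^*$ when $k>2$ and $L\asymp n/\ln n$. Our algorithms also rely on the PL model holding over an exponentially wide range of weights. It would be interesting to know how much of the saving survives under misspecification, or in other random utility models.

## References

1. X. Chen, Y. Li, J. Mao. A nearly instance optimal algorithm for top-k ranking under the multinomial logit model. SODA, 2018.
2. H. Chernoff. Sequential design of experiments. Ann. Math. Statist., 1959.
3. U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
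4. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
5. M. Goldberger, N. Rudi. Optimal top-k identification from pairwise comparisons. arXiv:2607.08979, 2026.
6. B. Haddenhorst, V. Bengs, E. Hüllermeier. Identification of the generalized Condorcet winner in multi-dueling bandits. NeurIPS, 2021.
7. R. Heckel, N. Shah, K. Ramchandran, M. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. Ann. Statist., 2019.
8. Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
9. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
10. C. Mallows. Non-null ranking models I. Biometrika, 1957.
11. W. Ren, J. Liu, N. Shroff. The sample complexity of best-k items selection from pairwise comparisons. ICML, 2020.
12. E. M. Saad, V. Thuot, N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
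13. A. Saha, A. Gopalan. From PAC to instance-optimal sample complexity in the Plackett-Luce model. arXiv:1903.00558, 2019.

# Supplementary Material

## A Related Works

The closest work is [13], whose algorithm plays every item $\Omega(L)$ times. Chen, Li and Mao [1] obtain instance optimality up to polylogarithmic factors, without tracking $\delta$. They also propagate comparisons along paths, in order to infer the order of items. The explicit bounds for pairwise comparisons in [8, 11, 12] have a coefficient of $L$ that is at least linear in $n$.

Comparisons among losers are exploited in [8, 12] when only a Condorcet winner is assumed. In that model a linear coefficient is unavoidable [6, 12]. Heckel et al. [7] show that parametric assumptions help little when all comparison probabilities are bounded away from zero. Decaying instances fall outside that regime.

The max-min description of $T(\theta)$ goes back to [2, 4]. Goldberger and Rudi [5] attain the corresponding saddle-point value for pairwise comparisons on a bounded parameter set. Our results evaluate the extreme of $T(\theta)$ over all instances, and we know of no earlier work that does so. Lems. 7 and 8 below are standard and are included for completeness.

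## B Appendix for Sec. 2

**Lemma 7 (Fallback).** *There is a $(\delta/2)$-correct algorithm with $\mathbf E[\tau]\le C_{n,\gamma}L$ on every instance whose second largest weight is at most $\gamma<1$ times its largest.*

*Proof.* Cycle through all $k$-sets. Let $X_{ij}(t)$ be the wins of $i$ minus the wins of $j$, counted over those of the first $t$ plays that contain both. Return $i$ as soon as $X_{ij}(t)\ge\sqrt{2t\ln(4nt^2/\delta)}$ for all $j\ne i$.

If $a$ is best, then $\mathbf E X_{ia}(t)\le0$. Hoeffding's inequality bounds the error probability by $\sum_t\delta/(4t^2)<\delta/2$. Also $\mathbf EX_{aj}(t)\ge\lfloor t/\binom nk\rfloor(1-\gamma)/k$, so Hoeffding's inequality gives the time bound. □

Let $\mathrm{Alt}=\{\lambda\in(0,\infty)^n:\lambda_a\ge\lambda_1\text{ for some }a\ne1\}$. Nonnegative weights $(w_S)$ form a *certificate* for a family of laws $(p_S)$ if
$$\sum_Sw_S\,\mathrm{KL}(p_S\|p_{\lambda,S})\ge1\quad\text{for all }\lambda\in\mathrm{Alt}.$$
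Its *size* is $\sum_Sw_S$.

**Lemma 8.** *Let item 1 be best in $\theta$.*

*(a) If a $\delta$-correct algorithm with $\mathbf E_\theta[\tau]<\infty$ plays $S$ a total of $N_S$ times, then $\sum_S\mathbf E_\theta[N_S]\,\mathrm{KL}_S(\theta,\lambda)\ge L_0$ for all $\lambda\in\mathrm{Alt}$.*

*(b) $T(\theta)$ exists, is finite, and is the infimum of the sizes of certificates for $(p_{\theta,S})$.*

*(c) If $(p_S)$ is a limit of such families and has a certificate of size $W$, then $T^*\le W$.*

*Proof.* When $\lambda$ has a unique best item, (a) is the change-of-measure inequality [9, Lem. 1 and Eq. (3)]. The remaining $\lambda$ follow by continuity. This also gives the lower bound in (b), and Lem. 7 gives finiteness.

On a finite set, if $p'\to p$, then $p'\ge(1-o(1))p$ pointwise and $H(p')\to H(p)$. Hence, uniformly in $q$,
$$\mathrm{KL}(p'\|q)\ge(1-o(1))\,\mathrm{KL}(p\|q)-o(1).\tag{2}$$

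Now take a certificate $w$ and $\epsilon\in(0,1)$. Play every set $\lceil\sqrt L\rceil$ times and choose the most likely relabelling of $\theta$. Under that labelling, play each $S$ another $\lceil(1+\epsilon)w_SL\rceil$ times. Return item 1 if all the new empirical laws are within a small fixed distance of $p_{\theta,S}$. Otherwise run Fallback.

By (2) and the method of types, a wrong answer is accepted with probability at most $\mathrm{poly}(L)e^{-(1+\epsilon/3)L}$. This is at most $\delta/2$ for small $\delta$. On relabellings of $\theta$, Fallback is called with probability $o(1)$. This proves (b), and (c) follows from (b) and (2). □

**Lemma 9.** *We have $\kappa_{2,1}=\frac{\pi^2}{12}+\ln2+\frac12\ln^22$ and $\ln2\le\kappa_{k,m}=O(m\ln^2k)$. As $k\to\infty$, $\kappa_{k,m}\sim\frac m2\ln^2k$ uniformly in $m$.*

*Proof.* For $k=2$, $h(y)$ is the binary entropy of $\min(y,\frac12)$. The integral over $[0,\frac12]$ is $\ln2+\mathrm{Li}_2(\frac12)=\ln 2+\frac{\pi^2}{12}-\frac12\ln^22$. The integral over $[\frac12,1]$ is $\ln^22$.

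In general $h(y)/y$ is nonincreasing, so $\kappa\ge h(1)\ge\ln2$. Taking $g=\ln(1+\frac1{ky})$ and using $P\le mk$ gives
$$\kappa\le m\int_0^k\Big[\frac{\ln(1+u)}u+\ln\Big(1+\frac1u\Big)\Big]du=m\big(\tfrac12\ln^2k+O(\ln k)\big).$$
Conversely, $z_s(g)\ge\ln\min(s,1/g)-1$. So $z_s(g)+ug\ge(\ln u-1)^+$ for $0<u\le s$. Taking $u=(s-1)y$ and integrating gives $\kappa\ge\frac12\sum_s((\ln(s-1)-1)^+)^2=(1-o(1))\frac m2\ln^2k$. □

## C Appendix for Sec. 3

### C.1 Proof of Thm. 1

**Correctness.** To prove (1), we may assume $\lambda_i<\alpha\lambda_c$. Define $z\in(0,1)$ by $z^\alpha=\lambda_i/(\alpha\lambda_c)$. By the mean value theorem,
$$\lambda_i(z^{-1}-1)=\alpha\lambda_cz^{\alpha-1}(1-z)\le\lambda_c(1-z^\alpha).$$
So $z^{-\text{score}}$ is a nonnegative supermartingale, and the maximal inequality gives (1).

Condition on Step 1, and suppose the best item $a$ differs from $b_1$. Then $a$ is the second argument of a race against some $b_j$. The $j$ races along $b_1,\dots,b_j,a$ use independent plays, and each has parameter at least $v_j$. They all pass with probability at most
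$$\big(\alpha^{-j}\lambda_{b_1}/\lambda_a\big)^{v_j}\le e^{-L_t}.$$
These errors sum to less than $\delta/2$ over all attempts. Fallback adds at most $\delta/2$ and guarantees termination.

**Step 1.** Let the instance be $\gamma$-decaying. By Lem. 7 we may assume $n\ge4k$. Constants may depend on $k$ and $\gamma$.

Choose $k$ *reserve* items at random. Throughout the attempt, a pair is padded to a $k$-set with reserve items. With probability at least $4^{-k}$ all reserve items have rank above $n/2$, and we condition on this.

A *duel* is one play of a padded pair, decided by a fair coin if a padding item wins. If the better item of the pair has rank at most $n/2$, it wins the duel with probability at least $\frac12+\frac{1-\gamma}{2k}$. Proceed as follows.

1. Sample each item independently with probability $\frac1{2R}$. With probability at least $\frac12(1-e^{-1/2})$, the best sampled item has rank in $(R,2R]$.
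2. Run a knockout tournament on the sample, deciding each match of round $r$ by the majority of $Cr$ duels. This takes $O(n)$ plays. For large $C$, Hoeffding's inequality shows that the champion $c$ is the best sampled item with probability at least $\frac12$.
3. Play the padded pair $\{c,i\}$ once for each $i\ne c$, and keep $i$ if it wins. An item $r$ ranks away from $c$ is classified correctly with probability at least $(1+k\gamma^r)^{-1}$. So exactly the items better than $c$ are kept with probability at least $\prod_{r\ge1}(1+k\gamma^r)^{-2}>0$.
4. Sort the kept items using duels, and take the first $R$. By [3], $r$ items can be sorted with success probability $\frac23$ using $O(r\ln r)$ comparisons, provided each is independently correct with probability at least a constant above $\frac12$.

Abandon the attempt if the sample is empty or the number of kept items is outside $[R,2R]$. Step 1 takes $O(n+R\ln R)$ plays and is correct with probability bounded below by a positive constant.

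**Sample complexity.** After a correct Step 1, the first argument of each race is the heaviest item in its set. The score has drift at least $(1-\sqrt\gamma)/k$ per play, so the race passes after $O(v+1)$ expected plays. Steps 2 and 3 therefore take
$$O\Big(\sum_{j<R}\frac{L_t}j+\frac{nL_t}R+n\Big)=O(n+L_t\ln n)$$
expected plays. By Markov's inequality, for large $C_{k,\gamma}$ each attempt returns an answer with probability at least some constant $p_0>0$. Hence
$$\mathbf E[\tau]=O\Big(\sum_t(1-p_0)^{t-1}(n+L_t\ln n)\Big)=O(n+L\ln n).\qquad\square$$

### C.2 The evidence supplied by a ladder

Fix a list of distinct items and identify them with their positions $1,2,\dots$. A play *conforms* if it returns the $m$ earliest items of the played set, in order. For weights $\lambda$, put $x_j=\ln\lambda_j$ and
$$D(S)=-\ln\Pr\nolimits_\lambda(\text{a play of }S\text{ conforms}).$$
For an integer $\ell\ge k$, let $W_j=\{j,\dots,j+k-1\}$ and $V_j=\{j,\dots,j+k-2\}\cup\{j+\ell\}$. With $\psi_s(j)=\ln\sum_{t=0}^{s-1}e^{x_{j+t}-x_j}\ge0$, we have
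$$D(W_j)=\sum_{r=0}^{m-1}\psi_{k-r}(j+r)\ge\ln(1+e^{x_{j+1}-x_j}),\qquad D(V_j)\ge(x_{j+\ell}-x_j)^+.\tag{3}$$

**Lemma 10 (Items on the ladder).** *Fix $k,m$ and $\epsilon\in(0,\frac12)$. There are integers $\ell$ and $a_0$ with the following property. Put $w_j=\frac{1+\epsilon}j+2\kappa\mathbf 1(j\le a_0)$. For every $R$ and every list of length $R+\ell$, if $x_a\ge x_1$ for some $2\le a\le R$, then*
$$\Phi:=\sum_{j\le R}\Big[w_jD(W_j)+\frac\epsilon jD(V_j)\Big]\ge\kappa-\epsilon .$$

*Proof.* If $a\le a_0$, some $j<a$ has $x_{j+1}\ge x_j$. Then (3) gives $\Phi\ge2\kappa\ln2\ge\kappa$. So it suffices to treat all sufficiently large $a$.

By (3), $\Phi\ge\Phi_1+\Phi_2$, where
$$\Phi_1=\sum_{j=m}^{a-1}\frac1j\Big[\sum_s\psi_s(j)+\epsilon(x_{j+\ell}-x_j)^+\Big],\qquad \Phi_2=\sum_{l<a}\Big[\frac\epsilon l+\mathbf 1(l\le a_0)\Big](x_{l+1}-x_l)^+ .$$

**Jump distributions.** Let $\ell=k+\lceil P/\epsilon\rceil$. Choose $\eta\in(0,\frac14)$ with $\int_{1-2\eta}^1h(y)\,dy/y\le\epsilon/2$. For $y\in(0,1]$, define a distribution $\pi^s(y)$ on $\{0,\dots,s-1\}$ as follows.

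- For $y\le1-2\eta$, it is the Gibbs distribution $\pi^s_t(y)\propto e^{-tg(y)}$.
- For $y\ge1-\eta$, it has mass $y$ at $s-1$ and mass $1-y$ at $0$.
- In between, it is a mixture of these two distributions, with a mixing weight that passes linearly from the first to the second.

For $y\le1-2\eta$ we have $\sum_sH(\pi^s(y))=h(y)$. For all $y$, the total mean $\sum_{s,t}t\pi^s_t(y)$ lies between $P\min(y,\frac12)$ and $Py$. Define $q(y)$ by
$$\sum_{s,t}t\,\pi^s_t(y)+\ell q(y)=Py .$$
Then $0\le q\le\epsilon$, and $q$ vanishes for $y\le\frac12$ and for $y\ge1-\eta$. For $1\le t\le\ell$, put
$$\rho_t(y)=\frac1y\Big[\sum_s\pi^s_t(y)+q(y)\mathbf 1(t=\ell)\Big],\qquad\text{so that}\quad\sum_tt\rho_t(y)=P.$$
As $y\to0$ we have $Py\sim me^{-g(y)}$. Thus $\rho_1\to P$ and $\rho_t\to0$ for $t\ge2$. Each $\rho_t$ is therefore uniformly continuous on $(0,1]$.

**Linearisation.** For every distribution $\pi$ on $\{0,\dots,s-1\}$ and every $j<a$,
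$$\psi_s(j)\ge H(\pi)+\sum_t\pi_t(x_{j+t}-x_j),\qquad\psi_s(j)\ge\sum_t\pi_t(x_{\min(j+t,a)}-x_j).$$
The first is the Gibbs variational inequality. The second holds because $\psi_s(j)$ is at least each exponent in its definition.

Take $\pi=\pi^s(j/a)$. Use the first inequality for $j\le(1-2\eta)a$ and the second for larger $j$. Also use $\epsilon(x_{j+\ell}-x_j)^+\ge q(j/a)(x_{j+\ell}-x_j)$. When $\eta a\ge\ell$, no index above $a$ receives a nonzero coefficient. Writing each difference as a sum of consecutive increments gives
$$\Phi_1\ge\sum_{m\le j\le(1-2\eta)a}\frac{h(j/a)}j+\sum_{l<a}F_l(x_{l+1}-x_l),\qquad F_l=\frac1a\sum_{t=1}^{\ell}\ \sum_{j=\max(m,\,l-t+1)}^l\rho_t(j/a).$$

**Balancing the flow.** Let $f=(P+\epsilon/2)/a$. By uniform continuity, for large $a$ we have $0\le F_l\le f\le1$ for all $l<a$, and $f-F_l\le\epsilon/a$ for $\ell+m\le l<a$. If $a_0\ge\ell+m$, it follows that
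$$\Phi_2\ge\sum_{l<a}(f-F_l)(x_{l+1}-x_l).$$
Add the two bounds, and recall that $h(y)/y$ is nonincreasing. For large $a$,
$$\Phi\ge\int_{m/a}^{1-2\eta}\frac{h(y)}y\,dy+f(x_a-x_1)\ge\kappa-\epsilon.\qquad\square$$

**Lemma 11 (Items below the ladder).** *Let $S$ contain item $R$ and another item $c$, and let $J\ge1$. Then*
$$J\sum_{j<R}D(W_j)-\ln\Pr\nolimits_\lambda(R\text{ wins }S)\ge(R-1)\ln J+x_c-x_1 .$$

*Proof.* Since $(1+y)^J\ge Jy$, (3) gives $JD(W_j)\ge\ln J+x_{j+1}-x_j$. Also $-\ln\Pr_\lambda(R\text{ wins }S)\ge x_c-x_R$. Add these inequalities. □

### C.3 Proof of Thm. 2

Fix $\epsilon\in(0,\frac12)$, and take $\ell$ and $w_j$ from Lem. 10. The weights in that lemma total at most $(1+2\epsilon)\ln R+O_\epsilon(1)$. In this subsection, constants may depend on $k,m$.

**The bound on $T^*$.** Let $\theta_i=\gamma^{i-1}$ with $\gamma\to0$. In the limit every play conforms, so $\mathrm{KL}(p_S\|p_{\lambda,S})=D(S)$.

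Take $R=\lfloor n/2\rfloor$, and divide the weights of Lem. 10 by $\kappa-\epsilon$. Add weight $3/(R-1)$ to each $W_j$ with $j<R$. For each $c>R$, add weight $1/(R-1)$ to a $k$-set that contains $c$ and has earliest item $R$.

By Lems. 10 and 11, these weights form a certificate. Its size is at most $\frac{1+2\epsilon}{\kappa-\epsilon}\ln n+O_\epsilon(1)$. Apply Lem. 8(c) and let $\epsilon\to0$.

**Algorithm description.** Assume that $n$ and $L$ are large in terms of $\epsilon$. Set
$$d=\lceil1/\epsilon\rceil,\qquad B=1+d(k-1),\qquad L'=L+\ln(2k^d),$$
$$R=\min(\lfloor n/2\rfloor,\lceil\epsilon L\rceil),\qquad v=\lceil\epsilon L/R\rceil,\qquad J=\lceil e^{4/\epsilon}\rceil .$$
Note that $v(R-1)\ln J\ge2L\ge L'$.

For $|X|\ge r+k$, the subroutine $\mathrm{Select}(X,r)$ first plays $k$-subsets of $X$, setting each winner aside, until $k-1$ items remain. It uses these as padding to compare pairs of the other items, deciding arbitrarily if a padding item wins. It then extracts $r$ items from a heap. It always uses $O(|X|+r\ln n)$ plays. If every play is won by its heaviest item, it returns the $r$ best items of $X$ in order.

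**Step 1: Knockout.** Split the items into $\lfloor n/B\rfloor$ groups of size $B$ and fewer than $B$ singleton groups. In each large group, find a *champion* with $d$ plays, where each winner stays on to meet $k-1$ new items. A singleton is its own champion.

**Step 2: Guessing.** If there are at least $R+\ell+2k$ champions, apply Select to choose $R+\ell+k$ of them, and let $X$ be the union of their groups. Otherwise let $X=[n]$. Put $(b_1,\dots,b_{R+\ell})=\mathrm{Select}(X,R+\ell)$.

**Step 3: Verifying the ladder.** For each $j\le R$, play $W_j$ a total of $\lceil\frac{w_jL'}{\kappa-\epsilon}\rceil+Jv$ times and $V_j$ a total of $\lceil\frac{\epsilon L'}{j(\kappa-\epsilon)}\rceil$ times. Require all these plays to conform.

**Step 4: Verifying the rest.** Let $\mathcal C$ consist of all champions and all members of the groups of $b_1,\dots,b_R$, with $b_1,\dots,b_R$ removed. For each $c\in\mathcal C$, play $\{b_R,c\}$ a total of $v$ times, padded from outside $\{b_1,\dots,b_R\}$. Require $b_R$ to win every time.

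Window-Ladder returns $b_1$ if all requirements are met. Otherwise it runs Fallback.

**Correctness.** Let $a$ be best under $\lambda$, and let $c$ be the champion of its group. Follow a representative of $a$ through Step 1: it starts as $a$, and is replaced by the winner whenever it takes part in a play. For such a play $S$,
$$\mathbf E[1/\lambda_{\text{winner}}]=k/\lambda(S)\le k/\lambda_{\text{representative}}.$$
The final representative is $c$, so $\mathbf E[\lambda_a/\lambda_c]\le k^d$.

Condition on Steps 1 and 2, and suppose $b_1\ne a$. There are three cases.

- If $a\in\{b_2,\dots,b_R\}$, the requirements are met with probability at most $e^{-L'}$, by Lem. 10.
- If $a\in\mathcal C$, the same bound follows from Lem. 11.
- Otherwise the group of $a$ contains none of $b_1,\dots,b_R$, so $c\in\mathcal C$. Lem. 11 gives the bound $e^{-L'}\lambda_{b_1}/\lambda_c$.

Each bound is at most $e^{-L'}\lambda_a/\lambda_c$. A wrong $b_1$ is therefore accepted with probability at most $k^de^{-L'}=\delta/2$. Together with Lem. 7, this shows that the algorithm is $\delta$-correct.

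**Sample complexity.** Step 1 takes at most $n/(k-1)$ plays. There are at most $\epsilon n+B$ champions, and $|X|\le B(R+\ell+2k)$. So Step 2 takes $O(\epsilon)(n+L\ln n)+O_\epsilon(L+\ln n)$ plays.

Since $vR=O(L)$, Step 3 takes at most $\frac{1+2\epsilon}{\kappa-\epsilon}L'\ln n+O_\epsilon(L)$ plays. If $v=1$, Step 4 takes at most $\epsilon n+B+BR$ plays. If $v>1$, then $R=\lfloor n/2\rfloor$ and Step 4 takes at most $vn=O(L)$ plays. The four steps thus use at most
$$\frac n{k-1}+\frac{L\ln n}\kappa+O(\epsilon)(n+L\ln n)+O_\epsilon(L+\ln n)$$
plays.

On any relabelling of $\theta_i=\gamma^{i-1}$, the probability that all these plays follow the true order tends to $1$ as $\gamma\to0$. In that event $X$ contains the $R+\ell$ best items, the guess is right, and all requirements are met. By Lem. 7, the expected contribution of Fallback tends to $0$. Finally, $L+\ln n=o(L\ln n)$, and $\epsilon$ is arbitrary. □

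## D Appendix for Sec. 4

Label the items so that $\theta_1>\theta_2\ge\dots\ge\theta_n$. We may assume $\mathbf E_\theta[\tau]<\infty$. Summing Lem. 8(a) over alternatives $\lambda^a\in\mathrm{Alt}$ with weights $\mu_a\ge0$ gives
$$\mathbf E_\theta[\tau]\cdot\max_S\sum_a\mu_a\mathrm{KL}_S(\theta,\lambda^a)\ge L_0\sum_a\mu_a .\tag{4}$$

For a list $\sigma$ drawn from $S$, let $\mathrm{loss}_a(\sigma)$ count the stages at which $a$ is available but not drawn. Then $\sum_a\mathrm{loss}_a(\sigma)=P$.

Suppose $\lambda$ is obtained from $\nu$ by multiplying $\nu_a$ by $e^U$, with $U\ge0$. Only the stages counted by $\mathrm{loss}_a$ become less likely, each by a factor of at most $e^U$. Hence
$$\ln\frac{p_{\nu,S}(\sigma)}{p_{\lambda,S}(\sigma)}\le U\,\mathrm{loss}_a(\sigma).\tag{5}$$

### D.1 Proof of Thm. 3(a) and (b)

**(a)** Fix $a\ne1$ and raise its weight to $2\theta_1$. By (5), this does not decrease the probability of any transcript in which $a$ wins all its plays. So, under $\theta$, the probability that $a$ wins all its plays and the output is $1$ is at most $\delta$. Therefore $a$ is a non-winner in some play with probability at least $1-2\delta$. Each play has $k-1$ non-winners, which proves (a).

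**(b)** Let $W=\theta_2+\dots+\theta_k$ and $t=W/m$. Obtain $\nu$ from $\theta$ by replacing $\theta_1$ with $\min(\theta_1,t)$. Only a stage at which item 1 is drawn can become less likely. If it does, its new probability is at least $t/(t+W)$. So $p_{\theta,S}/p_{\nu,S}\le m+1$ pointwise.

For $2\le a\le k$, obtain $\lambda^a\in\mathrm{Alt}$ by adding $t$ to $\nu_a$, and put $\mu_a=\theta_a/W$. If $S_r$ is the set available at stage $r$ of $\sigma$, then
$$\sum_a\mu_a\ln\frac{p_{\nu,S}(\sigma)}{p_{\lambda^a,S}(\sigma)}\le\sum_{r=1}^m\sum_{a\in S_r}\mu_a\frac t{\nu(S_r)}\le\frac{mt}W=1 .$$
Thus $\sum_a\mu_a\mathrm{KL}_S(\theta,\lambda^a)\le1+\ln(m+1)$. Apply (4). □

### D.2 Proof of Thm. 3(c)

**Lemma 12.** *Let $k\le A\le R\le n$ be integers. There are $\lambda^A,\dots,\lambda^R\in\mathrm{Alt}$ such that, for every $k$-set $S$,*
$$\sum_{a=A}^R\frac1a\mathrm{KL}_S(\theta,\lambda^a)\le\kappa+\frac{4mk\ln R}A .$$
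*If $k=2$, the term $\kappa$ may be multiplied by $\Pr_\theta(\text{the loser of }S\text{ has index at most }R)$.*

*Proof.* Let $M=\ln A$, $G=\int_0^1g(y)\,dy$ and $u_j=\ln(\theta_1/\theta_j)$. Note that
$$\kappa=\int_0^1\frac{Z(g(y))}y\,dy+PG.$$

**The alternatives.** Fix $a$. For $j\le a$, define
$$U_j=\sum_{i<j}g(i/a)+M\,\mathbf 1(j=a),\qquad c_j=\min_{j\le i\le a}(u_i-U_i).$$
Put $c_j=c_a$ for $j>a$. The sequence $(c_j)$ is nondecreasing, and $c_1\le0$. Let $\nu_j=\theta_je^{c_j}$. Then $\ln(\nu_1/\nu_a)=U_a+c_1\le U_a$.

Obtain $\lambda^a$ from $\nu=\nu^a$ by multiplying $\nu_a$ by $e^{U_a}$. Then $\lambda^a\in\mathrm{Alt}$. Since $g$ is nonincreasing, $U_a\le aG+M$. So (5) gives
$$\sum_a\frac{\mathrm{KL}_S(\theta,\lambda^a)}a\le\sum_a\frac{\mathrm{KL}_S(\theta,\nu^a)}a+\Big(G+\frac MA\Big)\,\mathbf E_\theta\sum_{a=A}^R\mathrm{loss}_a .\tag{6}$$
The last expectation is at most $P$.

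**Breaks.** Call $l<a$ a *break* if $c_l<c_{l+1}$. At a break, $c_l=u_l-U_l$. For $l<i\le a$ we have $c_i\le u_i-U_i$, and for $i>a$ we have $\nu_i\le\nu_a$. Therefore
$$\frac{\nu_i}{\nu_l}\le e^{-(U_i-U_l)}\quad(l<i<a),\qquad\frac{\nu_i}{\nu_l}\le e^{-M}=\frac1A\quad(i\ge a).\tag{7}$$
Moreover, $c_a>c_l$ implies $u_a-u_l>M$.

**One stage.** Fix a set $S'$ of size $s$, with smallest index $i_0$. Let $K_a(S')$ be the KL divergence between the winner distributions on $S'$ under $\theta$ and under $\nu^a$. Let $j_0$ be the first index with $u_{j_0}\ge u_{i_0}+M$, or $\infty$ if there is none. This index does not depend on $a$. We claim that
$$K_a(S')\le\mathbf 1(a\ge j_0)\,z_s\Big(g\Big(\frac{j_0+k}a\Big)\Big)+\frac kA .\tag{8}$$

If there is no break $l\ge i_0$, then $(c_j)$ is constant on $S'$ and $K_a(S')=0$. Otherwise let $l$ be the first such break. Then $a\ge j_0$, because $u_a>u_l+M$. The sequence $(c_j)$ equals $c_l$ on $[i_0,l]$ and is at least $c_l$ on $S'$. Hence
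$$K_a(S')\le\ln\frac{\nu(S')}{e^{c_l}\theta(S')}\le\ln\Big(1+\frac{\theta_l}{\theta_{i_0}}\sum_{i\in S',\,i>l}\frac{\nu_i}{\nu_l}\Big).\tag{9}$$

If $l\ge j_0$, then $\theta_l/\theta_{i_0}\le1/A$, and (7) gives $K_a(S')\le k/A$.

If $l<j_0$, consider the $t$th index $i$ in the sum, where $t\le s-1$. If $i\ge a$, its term is at most $1/A$. Otherwise
$$U_i-U_l\ge U_{l+t}-U_l\ge t\,g\big((j_0+k)/a\big).$$
Substituting these bounds in (7) and (9) proves (8).

Now sum (8) with weights $1/a$. The indices $a\in[j_0,j_0+k]$ contribute at most $(k+1)\ln k/A$ to the first term. Beyond them, $z_s(g((j_0+k)/a))/a$ is nonincreasing in $a$, so its sum is at most its integral over $(j_0+k,\infty)$. Substituting $y=(j_0+k)/a$ gives
$$\sum_{a=A}^R\frac{K_a(S')}a\le\int_0^1\frac{z_s(g(y))}y\,dy+\frac{3k\ln R}A .$$

**All stages.** By the chain rule, $\mathrm{KL}_S(\theta,\nu^a)=\sum_{r=1}^m\mathbf E_\theta K_a(S_r)$. Here $|S_r|=k-r+1$, and the law of $S_r$ does not depend on $a$. So the right side of (6) is at most
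$$\int_0^1\frac{Z(g(y))}y\,dy+\frac{3mk\ln R}A+PG+\frac{PM}A\le\kappa+\frac{4mk\ln R}A .$$

**The case $k=2$.** Let $S=\{i,j\}$ with $i<j$. If $j\le R$, there is nothing more to prove. If $j>R$, then (7) and (9) give $K_a(S)\le1/A$ for every $a$. The expectation in (6) is at most the probability that the loser has index at most $R$. Since $G\le\kappa$, the refined bound follows. □

To prove Thm. 3(c), take $R=n$ and $A=\lceil k\ln^2n\rceil$. If $A>n$, the claim is trivial. Otherwise apply (4) and Lem. 12 with $\mu_a=1/a$, using $\sum_{a=A}^n1/a\ge\ln(n/A)$. □

### D.3 Proofs of Thm. 4 and Prop. 5

*Proof of Thm. 4.* Thms. 2 and 3 give every claim except that the two lower bounds add when $k=2$.

Take $R=\lfloor n/\ln n\rfloor$ and $A=\lceil2\ln^2n\rceil$. Let $\tau_1$ count the plays whose loser has index at most $R$. Lem. 8(a) and the last statement of Lem. 12 give
$$\kappa\,\mathbf E_\theta[\tau_1]+\frac4{\ln n}\mathbf E_\theta[\tau]\ge L_0\ln\frac RA=(1-o(1))L\ln n .$$
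The proof of Thm. 3(a), applied to the items $a>R$, gives $\mathbf E_\theta[\tau-\tau_1]\ge(1-2\delta)(n-R)$. Divide the first inequality by $\kappa$ and add the second. □

*Proof of Prop. 5.* Obtain $\nu$ by replacing $\theta_1$ with $\min(1,n\eta)$. As in the proof of Thm. 3(b), $p_{\theta,S}/p_{\nu,S}\le1+k/n$. For each $a\ne1$, obtain $\lambda^a\in\mathrm{Alt}$ by multiplying $\nu_a$ by $n$. By (5),
$$\sum_{a\ne1}\mathrm{KL}_S(\theta,\lambda^a)\le k+P\ln n.$$
Apply (4) with $\mu_a=1$. □

## E Appendix for Sec. 5: Proof of Thm. 6

**Lower bound.** Thm. 3(b) gives the first term. If $n\ge k^2$ and $n$ exceeds an absolute constant, Thm. 3(c) and Lem. 9 give the second. Otherwise $\ln n=O(\ln k)$, and the second term is at most a constant times the first.

**Upper bound.** For the finitely many pairs $(k,m)$ with $k<8^4$, Thm. 2 and the finiteness of $T^*$ give $T^*=O(\ln n)$, which suffices. So let $k\ge8^4$.

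Put $\mu=\min(m,\lfloor k/4\rfloor)\ge m/5$. Let $q=\mu-1$ if $\mu\ge15$, and $q=0$ otherwise. The instance consists of:

- a best item, here labelled $0$, of weight $1$;
- a block $\mathcal B$ of $2q$ items of weight $\gamma$;
- ladder items $1,\dots,n'$, where $n'=n-1-2q$ and item $j$ has weight $\gamma^{j+1}$.

Let $(p_S)$ be the limiting laws as $\gamma\to0$. By Lem. 8(c), it suffices to build a certificate for them. Consider any $\lambda$ with $\lambda_a\ge\lambda_0$ for some $a\ne0$.

**Case 1: $a\in\mathcal B$, or $a$ is a ladder item with $a\le2k$.** Since $k-1-2q\ge k/2$, at most four $k$-sets containing $\{0\}\cup\mathcal B$ cover all such items. Take one of them that contains $a$.

Let $\mathcal E$ be the event that item $0$ comes first and the next $q$ places go to $\mathcal B\setminus\{a\}$. Its probability under $p_S$ is at least $\frac12$, and equals $1$ if $q=0$. With $z=\lambda(\mathcal B\setminus\{a\})/\lambda_0$, Bernoulli's inequality gives
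$$\Pr\nolimits_\lambda(\mathcal E)\le\frac1{2+z}\Big(\frac z{1+z}\Big)^q\le\frac1{q+2}.$$
By data processing, $\mathrm{KL}(p_S\|p_{\lambda,S})$ is at least $\ln2$ if $q=0$. Otherwise it is at least $\frac12\ln(q+2)-\ln2\ge\frac14\ln(q+2)$. In both cases it is $\Omega(\ln(m+1))$. So weight $O(1/\ln(m+1))$ on each of these sets handles Case 1.

**Case 2: $a$ is a ladder item with $a>2k$.** This case arises only if $n'>2k$. We use the notation of App. C.2 for the list $0,1,\dots,n'$.

Let $\beta=48/\ln^2k$, and let $b=n'-k+1$ index the last window. Give $W_j$ weight $\beta/(\mu j)$ for $1\le j\le b$. Add weight $\beta$ to each of $W_0$, $W_1$ and $W_b$. The total is
$$O\Big(\frac{\ln n}{m\ln^2k}+\frac1{\ln^2k}\Big),$$
which is of the required order. Let $\Phi$ be the corresponding weighted sum of the $D(W_j)$. We must show that $\Phi\ge1$.

Put $\psi=\psi_{\lfloor k/2\rfloor+1}$ and $a'=\min(a,b)>k$. A position $j$ with $\mu\le j\le b$ is drawn within the first $\mu$ stages of $\mu$ windows, each of weight at least $\beta/(\mu j)$. A position $1\le j<\mu$ is drawn within the first $\mu$ stages of $W_1$. Each such stage contributes at least $\psi(j)$ to (3). Thus
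$$\frac\Phi\beta\ge(x_1-x_0)^++\sum_{j=1}^{a'-1}\frac{\psi(j)}j+(x_a-x_{a'})^+.\tag{10}$$

Let $f=k/(8a')\le\frac18$. Partition $\{1,\dots,a'-1\}$ into intervals from right to left, giving length $\lceil fj\rceil$ to the interval with right endpoint $j$. Number the intervals $I_1,\dots,I_N$ from left to right. Then $I_1=\{1\}$. Put $I_{N+1}=\{a'\}$, and let $\bar x_i$ be the mean of $x$ on $I_i$.

Two adjacent intervals have total length at most $k/2$. So Jensen's inequality gives, for $j\in I_i$,
$$\psi(j)\ge\ln|I_{i+1}|+\bar x_{i+1}-x_j .$$
Also $\psi(j)\ge0$ and $1/j\ge f/|I_i|$. Substituting in (10), the means telescope:
$$\frac\Phi\beta\ge f\sum_i\ln|I_i|+f(x_a-x_0)\ge f\sum_{j=1}^{a'-1}\frac{\ln|I(j)|}{|I(j)|},$$
where $I(j)$ is the interval containing $j$.

The right endpoint of $I(j)$ is at most $2j$. For $j\ge a'/\sqrt k$ we have $fj\ge\sqrt k/8\ge k^{1/4}$, and so $k^{1/4}\le|I(j)|\le3fj$. Therefore
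$$\frac\Phi\beta\ge\frac{\ln k}{12}\sum_{a'/\sqrt k\le j<a'}\frac1j\ge\frac{\ln k}{12}\,\ln\frac{\sqrt k}2\ge\frac{\ln^2k}{48}.$$
Hence $\Phi\ge1$. The weights from the two cases together form a certificate of the claimed size. □
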